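# One Implicit Update Is as Hard as Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Stochastic Gradient Descent (ISGD) replaces each gradient step by an optimization problem on a single datapoint. Implicit Backpropagation approximates this problem because no efficient exact method is known for neural networks. We determine its complexity for fully connected relu networks with the square loss. At every learning rate, one exact update is $\exists\mathbb R$-complete, and so is as hard as training a network to global optimality on a whole dataset. At every fixed depth the problem is NP-complete. It has a fully polynomial approximation scheme with one hidden layer, and is hard to approximate within almost exponential factors with two. Merely solving the implicit equation takes polynomial time with one hidden layer and is CLS-hard with two.

## 1 Introduction

Stochastic methods are practical because a step on one datapoint is much cheaper than fitting the whole dataset. ISGD gives up some of this advantage in return for robustness to the learning rate. Each of its updates minimizes the loss on one datapoint plus the squared distance to the current parameters.

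Fagan and Iyengar [10] brought ISGD to neural networks. They regarded the exact update as computationally out of reach and designed Implicit Backpropagation (IB) to approximate it. IB updates each layer separately and linearizes the layers above it. In their image classification experiment, an expensive numerical solution of the original update was more robust than both IB and standard backpropagation.

This raises the question of how hard the exact update really is. Hardness results for training do not answer it, since they encode a hard problem in the dataset or the wiring. Here the network is fully connected, every parameter can move, and the output bias alone can fit the single datapoint.

In this paper we answer the question at every depth.

| Hidden layers | Exact minimization | Approximate minimization | Solving the implicit equation |
|---|---|---|---|
| One | NP-complete | Fully polynomial scheme | Polynomial time |
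| Any fixed number $\ge2$ | NP-complete | NP-hard within almost exponential factors | – |
| Two | As above | As above | CLS-hard |
| Unbounded | $\exists\mathbb R$-complete | As above | CLS-hard |

The lower bounds hold for every fixed learning rate and for the fixed datapoint $(x,y)=(0,0)$. The main result is the last row. One update can be made to solve any bounded system of quadratic equations and write the solution into the biases of the first layer.

Section 2 defines the update and reviews related work. Section 3 treats deep networks, Section 4 networks of fixed depth, and Section 5 the implicit equation. Section 6 concludes. The longer proofs are in the appendices.

## 2 ISGD and related results

### 2.1 ISGD update

Let $\sigma(u)=\max\{u,0\}$. A network with $L$ hidden layers and parameters $\theta=(\theta_1,\dots,\theta_{L+1})$ computes

$$z_0=(x,1),\qquad q_k=\theta_kz_{k-1},\qquad h_k=\sigma(q_k),\qquad z_k=(h_k,1),\qquad f_\theta(x)=\theta_{L+1}z_L .$$

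The loss is $\ell(\theta)=\frac12(f_\theta(x)-y)^2$. Given the current parameters $\tilde\theta$ and a learning rate $\eta>0$, an *exact update* [10, Eq. 1] is a minimizer of

$$P(\theta)=\eta\,(f_\theta(x)-y)^2+\|\theta-\tilde\theta\|^2. \tag{1}$$

Unmarked norms are Euclidean or Frobenius. We omit the ridge term, since completing the square absorbs it into $\eta$ and $\tilde\theta$. We write $P^*=\min P$ and $\nu=1+1/\eta$.

The problem UPDATE asks whether $P^*\le\tau$, for rational $\tilde\theta,x,y,\eta,\tau$. Our algorithms take all of these as input. Our lower bounds use an arbitrary fixed rational $\eta>0$ and the datapoint $(0,0)$.

As in the derivation of IB, the weights can be eliminated.

**Lemma 1.** *Among all $\theta$ with given preactivations $q=(q_1,\dots,q_L)$, the objective $P$ has a unique minimizer. Its value is*

$$E(q)=\sum_{k=0}^{L-1}\frac{\|q_{k+1}-\tilde\theta_{k+1}z_k\|^2}{\|z_k\|^2}+\frac{(\tilde\theta_{L+1}z_L-y)^2}{1/\eta+\|z_L\|^2}. \tag{2}$$

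*Proof.* Fixing $q$ fixes every $z_k$, so the layers decouple. The unique smallest matrix $\Delta$ with $\Delta z=e$ is $ez^\top/\|z\|^2$. For the output layer, use $\min_e\{\eta(r+e)^2+e^2/\|z\|^2\}=r^2/(1/\eta+\|z\|^2)$. ∎

### 2.2 Related results

Exact updates reduce to scalar equations for generalized linear models [18], and for phase retrieval and blind deconvolution [8]. Asi and Duchi [4] prove stability results for exact proximal updates, but use cheaper models for neural networks. Alonso et al. [3] relate ISGD to minimizing an energy over the activations, in the spirit of Lemma 1.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether polynomial equations have a real solution. It contains NP and is believed to be larger. Training was shown to be NP-hard by Blum and Rivest [7] and $\exists\mathbb R$-complete by Abrahamsen, Kleist and Miltzow [2]. Bertschinger et al. [6] extended the latter result to fully connected relu networks, and showed that the weights may need arbitrarily high algebraic degree. These are the closest results to Theorem 1. All of them use datasets that grow with the instance.

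Goldberger et al. [14] reduce minimal modification of a single layer to network verification, which is NP-hard [13, 17]. Our encoding of satisfiability in Theorem 3 follows that literature, with the added requirement that it survive changes to all weights. Doron-Arad and Mossel [9] show that for polynomial activations even an explicit gradient can be hard to compute. For relu networks it takes polynomial time.

We know of no earlier classification of (1).

## 3 Exact ISGD for deep networks

**Theorem 1.** *Consider a system of rational equations of degree at most two, and let $U$ be its set of solutions in $[0,1]^n$. In polynomial time one can construct a network $\tilde\theta$ and a rational $\tau$ with the following properties.*

*(a) $P^*\ge\tau$, with equality if and only if $U\ne\emptyset$.*

*(b) If $U\neq\emptyset$, then multiplying the first $n$ biases of the first layer by $n$ maps the set of exact updates homeomorphically onto $U$.*

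*UPDATE is $\exists\mathbb R$-complete, even for weights of polynomial magnitude.*

By [6], UPDATE is therefore polynomial-time equivalent to the decision version of training.

The obstacle in the proof is that no weight can be frozen. Rescaling can make a weight expensive to move, but the remaining error is only exponentially small. An infeasible quadratic system can be doubly exponentially close to feasible. We therefore let the weights move and account for their motion exactly.

Two devices make this possible. *Wall* neurons are forced exactly onto their hinges, which adds a chosen function of a layer's norm to (2). Two such layers then form a *norm test*. Its cost is minimal precisely when its input has norm one, in which case it passes on a multiple of that input. We use one test per equation. The details are in Appendix A.

**Corollary 1.**

*(a) Let $\alpha$ be any real algebraic number. Some rational network has a unique exact update, and one of its entries is $r\alpha+r'$ for rationals $r\ne0$ and $r'$. In particular, exact updates cannot in general be expressed by radicals.*

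*(b) A network of size polynomial in $n$ can have a unique exact update with an entry of algebraic degree $2^n$.*

*(c) Every nonempty finite simplicial complex is homeomorphic to a set of exact updates.*

*(d) Suppose a relu architecture can fit a rational dataset exactly with parameters in $[-1,1]$. In polynomial time one can construct a network such that every exact update on $(0,0)$ contains fitting parameters, up to a known affine rescaling.*

*Proof.* For (a), shift and scale $\alpha$ so that it is the only root in $[0,1]$ of a rational polynomial. Introduce its powers through $a_{i+1}=a_1a_i$. For (b), use $a_1^2=1/2$ and $a_{i+1}^2=a_i$.

For (c), barycentric subdivision turns the complex into the clique complex of a graph. This is the solution set of $\sum_i a_i=1$ together with $a_ia_j=0$ for all non-edges $ij$.

For (d), introduce $h,h'\ge0$ for each neuron and datapoint. Require that $h-h'$ equal the preactivation and that $hh'=0$. These equations are quadratic. All variables have bounds of polynomial bit length, so they can be rescaled to $[0,1]$. ∎

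## 4 Exact ISGD updates for various depths

### 4.1 Fixed depth

Once the activation pattern is fixed, each layer enters (2) through just two quadratic polynomials. A bounded number of layers therefore gives little algebraic complexity, however wide they are.

**Theorem 2.** *For every fixed $L\ge1$, UPDATE with $L$ hidden layers is NP-complete.*

Thus the growing depth in Theorem 1 is necessary unless $\mathrm{NP}=\exists\mathbb R$. Theorems 2–4 are proved in Appendix B.

### 4.2 Two or more hidden layers

If the current residual is $\pm1$, changing only the output bias achieves $P=\eta/(1+\eta)$. With two hidden layers it is hard to do any better, even when a tiny change would fit the datapoint exactly.

**Theorem 3.** *Fix $L\ge2$. From a 3-CNF formula and a rational $\varepsilon>0$ one can construct, in polynomial time, a network with $L$ hidden layers and $f_{\tilde\theta}(0)=-1$ such that:*

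*(a) if the formula is satisfiable, changing only the first layer achieves $P\le\varepsilon$;*

*(b) otherwise $P^*=\eta/(1+\eta)$.*

*For every fixed $c<1$, it is NP-hard to approximate $P^*$ within a factor $2^{S^c}$, where $S$ is the input length.*

The same hardness applies when only the first layer is allowed to move. So the first approximation in IB, updating layer by layer, is not enough for tractability without the second.

### 4.3 One hidden layer

With one hidden layer, hardness comes from choosing which inactive neurons to pull past their hinges. This is a knapsack problem, and it can be approximated like one.

**Theorem 4.** *For $L=1$ and $0<\varepsilon\le1$, a rational $\theta$ with $P(\theta)\le(1+\varepsilon)P^*$ can be found in time polynomial in the input length and $1/\varepsilon$.*

## 5 Local updates

The experiments in [10] solve (1) by gradient descent, which can only be expected to find a stationary point. Call $\theta$ a *local update* if

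$$\theta=\tilde\theta-\eta\nabla\ell(\theta)\qquad\text{and}\qquad P(\theta)\le P(\tilde\theta). \tag{3}$$

Here $\nabla\ell$ is computed by backpropagation, and a neuron on its hinge may use any slope in $[0,1]$.

Local updates always exist. To see this, smooth $\sigma$ in a shrinking interval around zero, keeping its slope in $[0,1]$. Then take a limit point of the smoothed minimizers together with their slopes.

The class CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and captures the problems solvable by gradient descent on a bounded polytope [11]. No polynomial-time algorithm is known for its complete problems.

**Theorem 5.** *Consider finding a point within distance $\varepsilon$ of a local update, with $\varepsilon$ given in binary.*

*(a) For $L=1$ this takes polynomial time. It reduces to univariate equations of degree at most five.*

*(b) For $L=2$ it is CLS-hard.*

The proof is in Appendix C.

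## 6 Conclusion

We have classified the exact ISGD update for relu networks by depth. With one hidden layer it can be approximated arbitrarily well, and its implicit equation can be solved directly. For deep networks, restricting attention to one datapoint does not reduce the worst-case complexity of training at all.

Our lower bounds use specially constructed weights. It remains open whether exact updates are tractable at the weights met in ordinary training, and what the classification is for smooth activations such as the arctan.

## A Deep networks

We first describe a family of networks and prove three lemmas. We then choose a member of the family to prove Theorem 1.

**Notation.** Hidden layer $k$ has *signal* neurons, with preactivations $u_k$ and activations $s_k=\sigma(u_k)$, and *wall* neurons, with activations $w_k$. Layer $1$ has no walls and layer $L$ has no signal neurons. Put

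$$m_k=\sqrt{1+\|s_k\|^2},\qquad \pi_k=\mathbf 1^\top w_k,\qquad d_k=(\alpha_ks_k,\ \beta_k),$$

where $\alpha_k,\beta_k\in[1/2,5]$ are constants. Note that $\|z_k\|^2\le m_k^2+\pi_k^2$.

The current parameters $\tilde\theta$ define the following affine maps.

- The first layer is zero.
- For $1\le k\le L-2$, the signal neurons of layer $k+1$ receive $A_k(s_k)$, where $A_k$ is affine.
- For $1\le k\le L-1$, the walls of layer $k+1$ receive $d_k+\Gamma\pi_k\mathbf 1$.
- The output is $1+\Gamma\pi_L$.

All unspecified weights are zero in $\tilde\theta$, and they remain free to move in (1).

Given $\tau\ge1$, let $\Lambda_0$ bound the sum of the absolute values of the coefficients of each $A_k$. Set

$$\Lambda=1+\Lambda_0+2\tau,\qquad \Gamma=12\nu\Lambda .$$

If every wall preactivation is zero, (2) equals

$$E^\circ(u)=\|u_1\|^2+\sum_{k=1}^{L-2}\frac{\|u_{k+1}-A_k(s_k)\|^2}{m_k^2}+\sum_{k=1}^{L-1}\frac{\|d_k\|^2}{m_k^2}+\frac1\nu. \tag{4}$$

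The first lemma shows that the walls act as an exact penalty in the sense of [20], although the weights imposing the penalty can themselves move.

**Lemma 2.** *If $E(q)\le\tau$, then $E(q)\ge E^\circ(u)$, with equality only if every wall preactivation is zero.*

*Proof.* Let $E_0,\dots,E_L$ be the terms of (2). Each is at most $\tau$, so

$$\|q_{k+1}-\tilde\theta_{k+1}z_k\|\le2\tau\max\{m_k,\pi_k\}.$$

For $1\le k<L$ this gives

$$m_{k+1}\le\Lambda\max\{m_k,\pi_k\},\qquad \pi_{k+1}\ge\Gamma\pi_k-2\tau\max\{m_k,\pi_k\}.$$

Suppose $\pi_k\ge m_k$ for some $k$. If $k<L$, then $\pi_{k+1}\ge\Lambda\pi_k\ge m_{k+1}$. By induction $\pi_L\ge m_L=1$, and so

$$E_L\ge\frac{\Gamma^2\pi_L^2}{\nu+\pi_L^2}\ge\frac{\Gamma^2}{\nu+1}>\tau,$$

a contradiction. Hence $\varrho_k:=\pi_k/m_k<1$ for all $k$, and $m_{k+1}\le\Lambda m_k$.

Fix $1\le k<L$ and let $a$ be the vector of wall preactivations in layer $k+1$. We have $d_k\ge0$, $a\le w_{k+1}$, $\|d_k\|_1\ge m_k/2$ and $\|d_k\|_\infty\le5m_k$. Therefore

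$$\begin{aligned}\|d_k+\Gamma\pi_k\mathbf 1-a\|^2&\ge\|d_k\|^2+2d_k^\top(\Gamma\pi_k\mathbf 1-a)\\&\ge\|d_k\|^2+\Gamma\pi_km_k-10m_k\pi_{k+1}.\end{aligned}$$

Let $E_k^\circ$ collect the terms of (4) with denominator $m_k^2$. Replacing the denominator of $E_k$ by $m_k^2$ increases it by at most $E_k\varrho_k^2\le\tau\varrho_k$. It follows that

$$E_k\ge E_k^\circ+(\Gamma-\tau)\varrho_k-10\Lambda\varrho_{k+1}.$$

Similarly, replacing the denominator of $E_L$ by $\nu$ gives

$$E_L\ge1/\nu+(2\Gamma/\nu-\tau)\varrho_L .$$

Since $E_0=\|u_1\|^2$, summing yields $E\ge E^\circ+\Lambda\sum_k\varrho_k$.

If $E=E^\circ$, then all $w_k$ vanish. In each layer $a\le0\le d_k$, so $\|d_k-a\|^2\ge\|d_k\|^2+\|a\|^2$. Equality forces $a=0$. ∎

The second lemma is the norm test.

**Lemma 3.** *For vectors $s\ge0$ and $u$ of equal dimension,*

$$G(s,u):=\frac{\|u-2s\|^2+5\|s\|^2}{1+\|s\|^2}+\frac{50/3}{1+\|\sigma(u)\|^2}\ \ge\ \frac{14}3,$$

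*with equality if and only if $\|s\|=1$ and $u=3s$.*

*Proof.* Put $r=\|s\|$, $r'=\|u\|$ and $t=1+r'^2$. By the triangle inequality and $\|\sigma(u)\|\le r'$,

$$G\ge g:=\frac{(r'-2r)^2+5r^2}{1+r^2}+\frac{50}{3t}.$$

Expanding gives

$$3t(1+r^2)\left(g-\tfrac{14}3\right)=(13t+50)r^2-12tr'r+3t^2-17t+50 .$$

Multiplied by $13t+50$, the right side equals

$$\big((13t+50)r-6tr'\big)^2+(t-10)^2(3t+25).$$

This is nonnegative and vanishes only for $r'=3$ and $r=1$. Equality in the triangle inequality then forces $u=3s$. Conversely, $\|s\|=1$ and $u=3s$ give $G=3+5/3$. ∎

**Lemma 4.** *If $M$ is rational and symmetric with $M_{ii}\ge\sum_{l\ne i}|M_{il}|$ for all $i$, then a rational rectangular matrix $B$ with $M=B^\top B$ can be found in polynomial time.*

*Proof.* With signs matching those of $M_{il}$,

$$v^\top Mv=\sum_{i<l}|M_{il}|(v_i\pm v_l)^2+\sum_i\Big(M_{ii}-\sum_{l\ne i}|M_{il}|\Big)v_i^2 .$$

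A nonnegative rational $a/b=ab/b^2$ is a sum of polynomially many rational squares. Indeed, expand $ab$ in binary and write each power of two as one or two squares. ∎

**Proof of Theorem 1.**

*Encoding the equations.* Let $\mathcal S=\{\xi\in\mathbb R^{2n+1}:\xi\ge0,\ \|\xi\|=1\}$. Substitute $n\xi_i$ for the $i$th unknown, and add the equations $\xi_i+\xi_{n+i}=1/n$ for $i\le n$. Call the resulting polynomials $p_1,\dots,p_K$, and let $V$ be their common zero set in $\mathcal S$.

The added equations and $\xi\ge0$ imply $\sum_{i\le2n}\xi_i^2\le1/n$. So there is a unique nonnegative last coordinate that makes $\|\xi\|=1$. Hence $\xi\mapsto(n\xi_1,\dots,n\xi_n)$ is a bijection from $V$ to $U$.

Write $\bar\xi=(\xi,1)$ and $p_j(\xi)=\bar\xi^\top M_j\bar\xi$ with $M_j$ symmetric. Let $\rho$ be the least positive integer for which Lemma 4 applies to every $M_j+\frac12(\rho^2-1)I$. Write these matrices as $B_j^\top B_j$, and define

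$$T_j(\xi)=\rho^{-1}\big(\xi,\ B_j\bar\xi,\ -B_j\bar\xi\big).$$

For $\xi\in\mathcal S$ we have $\|\bar\xi\|^2=2$, so

$$\|\sigma(T_j(\xi))\|^2=1+p_j(\xi)/\rho^2. \tag{5}$$

*Choosing the network.* Take $L=2K+2$, with $2n+1$ neurons in the first layer. For $1\le j\le K$ set

$$(\alpha_1,\beta_1)=(\tfrac32,\tfrac52),\qquad(\alpha_{2j},\beta_{2j})=(3,2),\qquad(\alpha_{2j+1},\beta_{2j+1})=(\tfrac56,\tfrac{25}6).$$

The corresponding terms $\|d_k\|^2/m_k^2$ are

$$\frac94+\frac4{m_1^2},\qquad4+\frac{5\|s_{2j}\|^2}{m_{2j}^2},\qquad\frac{25}{36}+\frac{50/3}{m_{2j+1}^2}.$$

Let $A_1=T_1$ and $A_{2j}(s)=2s$. For $j\ge2$ let $A_{2j-1}(s)=T_j(\rho s'/3)$, where $s'$ consists of the first $2n+1$ coordinates of $s$. Finally, let

$$\tau=\frac{21}4+\frac{337}{36}K+\frac1\nu .$$

*The equality case.* With these choices (4) becomes

$$\begin{aligned}E^\circ-\tau={}&\Big(\|u_1\|^2+\frac4{1+\|s_1\|^2}-3\Big)+\sum_{j=1}^K\frac{\|u_{2j}-A_{2j-1}(s_{2j-1})\|^2}{m_{2j-1}^2}\\&+\sum_{j=1}^K\Big(G(s_{2j},u_{2j+1})-\frac{14}3\Big).\end{aligned}$$

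We have $\|u_1\|\ge\|s_1\|$ and $t+4/(1+t)-3=(t-1)^2/(1+t)$. So the first bracket is nonnegative, and vanishes exactly when $u_1\in\mathcal S$. All other terms are nonnegative, using Lemma 3.

Suppose all terms vanish, and put $\xi=u_1$. Induction on $j$ gives

$$u_{2j}=T_j(\xi),\qquad\|s_{2j}\|=1,\qquad u_{2j+1}=3s_{2j}. \tag{6}$$

For the inductive step, note that (6) makes the first $2n+1$ coordinates of $s_{2j+1}$ equal to $3\xi/\rho$. By (5), $\xi\in V$. Conversely, for each $\xi\in V$, (6) defines a unique $u$ with $u_1=\xi$ and $E^\circ(u)=\tau$.

By Lemma 2, $E(q)\le\tau$ holds exactly for these $u$ with all wall preactivations zero, and then $E(q)=\tau$. Lemma 1 gives (a), together with a bijection between exact updates and $V$ when $V\neq\emptyset$. Since $x=0$, the first-layer biases equal $u_1=\xi$. The map in (b) is thus a continuous bijection on a compact set, and hence a homeomorphism.

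*Completeness.* UPDATE is in $\exists\mathbb R$, because $h=\sigma(q)$ is equivalent to $h\ge0$, $h\ge q$, $h(h-q)=0$.

It is $\exists\mathbb R$-complete to decide whether equations of the forms $a=1$, $a+b=c$ and $ab=1$ have a solution with all variables in $[1/2,2]$ [1]. After an affine change of variables, (a) reduces this problem to UPDATE. For these systems the entries of $M_j$ have polynomial magnitude. So do $\rho$, the entries of $B_j$, $\Lambda_0$, $\tau$ and $\Gamma$. ∎

## B Networks of fixed depth

### B.1 Membership in NP

We use the following theorem of Grigoriev and Pasechnik [15]. Let $Q:\mathbb R^n\to\mathbb R^k$ have rational components of degree at most two, and let $p$ be a rational polynomial of degree $d$ in $k$ variables. For fixed $k$ and $d$, one can compute in polynomial time a set of points meeting every connected component of $\{p\circ Q=0\}$. The points are given by real univariate representations, so the signs of their coordinates are also computable in polynomial time [5].

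As for quadratic programming [19], we guess which constraints are active. The certificate is a sign in $\{-,0,+\}$ for each hidden neuron. In (2), set the preactivations marked $0$ to zero. Replace $\sigma$ by the identity at neurons marked $+$ and by zero at neurons marked $-$.

This gives $\hat E=\sum_{k=0}^LR_k/N_k$, where $R_k$ and $N_k\ge1$ are polynomials of degree at most two in the remaining preactivations. The set

$$X=\Big\{(q,t):\ \big(\hat E(q)+t^2-\tau\big)\prod_kN_k(q)=0\Big\}$$

has the required form, with $2L+3$ quadratics and degree $L+2$. The verifier samples every component of $X$, and accepts if some sample has the certified signs. At such a sample $E=\hat E\le\tau$, so acceptance is sound.

Conversely, suppose $P^*\le\tau$. Among all $q$ with $E(q)\le\tau$, take one with the most zero coordinates, and certify its signs. It lifts to a point of $X$.

Suppose a remaining preactivation reaches zero along a path in $X$ from this point. At the first such time we still have $E=\hat E\le\tau$, which contradicts the choice of $q$. Components of $X$ are path connected, so the whole component has the certified signs and the verifier accepts. ∎

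### B.2 Hardness with one hidden layer

Let $a_1,\dots,a_m$ and $T$ be positive rationals. Put $\kappa=3/5$ and $Y=\kappa\nu+\frac{75}{16}T$. Give neuron $j$ input weight $0$, bias $-a_j$ and outgoing weight $3a_j$. Let the output bias be $-Y$.

Let $u_j$ and $v_j$ be the new biases and outgoing weights, and put $\Phi=\sum_jv_j\sigma(u_j)$. Minimizing over the other parameters leaves

$$\begin{aligned}P&=\sum_j\big[(u_j+a_j)^2+(v_j-3a_j)^2\big]+\frac{(Y-\Phi)^2}\nu\\&=2\kappa Y-\kappa^2\nu+\frac{(Y-\Phi-\kappa\nu)^2}\nu+\sum_j\psi_j,\end{aligned}$$

where $\psi_j=(u_j+a_j)^2+(v_j-3a_j)^2-\frac65v_j\sigma(u_j)$. For $u_j\ge0$,

$$\psi_j=\big(v_j-3a_j-\tfrac35u_j\big)^2+\big(\tfrac45u_j-a_j\big)^2 .$$

So $\psi_j\ge0$ everywhere, and its only zeros are $(-a_j,3a_j)$ and $(\frac54a_j,\frac{15}4a_j)$. These contribute $0$ and $\frac{75}{16}a_j^2$ to $\Phi$. Hence $P^*\le2\kappa Y-\kappa^2\nu$ if and only if a subset of the $a_j^2$ sums to $T$.

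Now let positive integers $c_1,\dots,c_n$ be an instance of PARTITION. Put $M=4\sum_i c_i$ and $M_i=2^iM$. Use the $2n$ numbers $M_i\pm c_i/M_i$ and the target $T=\sum_i(M_i^2+c_i^2/M_i^2)$.

Suppose a subset takes $n_i\in\{0,1,2\}$ members of pair $i$. Its sum of squares minus $T$ equals $M^2\sum_i(n_i-1)4^i$, up to an error of at most $3\sum_i c_i<M^2$. Reaching $T$ therefore forces every $n_i=1$. The difference is then $2\sum_i\pm c_i$, which can vanish exactly when a partition exists. ∎

Together with B.1 and Theorem 3, this proves Theorem 2.

### B.3 Proof of Theorem 3

Let the formula have $n$ variables. For a vector $h\ge0$ indexed by the $2n$ literals, put $H=\|h\|_1$ and $t=H/n$. Define

$$g(h)=t-12\sum_{i=1}^n\min\{h_i,h_{\bar i}\}-12\sum_{\text{clauses }C}\sigma\Big(t-\sum_{l\in C}h_l\Big).$$

Using $\min\{a,b\}=\sigma(a)-\sigma(a-b)$ for $a\ge0$, write

$$g(h)=\sum_{j=1}^Jv_j\sigma(a_j^\top h),\qquad 1\le|v_j|\le12,\qquad\|a_j\|_\infty\le1 .$$

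If $\chi$ indicates the true literals of a satisfying assignment, then $g(\lambda\chi)=\lambda$ for $\lambda\ge0$.

If the formula is unsatisfiable, consider the literals with $h_l\ge t/6$. They either include a complementary pair or miss a clause. In both cases $g(h)\le-H/n$.

Put $M=27Jn$ and let $R\ge1$. The network is as follows.

- Layer 1 has $2n$ neurons and zero parameters. We write $h$ for $R$ times its activation vector.
- Neuron $j$ of layer 2 receives $Ma_j^\top h$. Its bias is $-(M+2)$ if $v_j>0$, and $0$ otherwise.
- Every later layer, including the output, has one neuron with bias $-1$. The first of these has incoming weights $Mv_j$, and the others have incoming weight $1$.

Let $F$ be the input of the first of these single neurons, excluding its bias.

*(a)* Change the first-layer biases to $\lambda\chi/R$. Then $F=0$ at $\lambda=0$, and in general

$$F\ge M^2\lambda-12JM(M+2)\ge M^2(\lambda-36J).$$

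By continuity $F=L-1$ for some $\lambda\le36J+L$, which makes the output zero. The objective is then $n\lambda^2/R^2$. This is at most $\varepsilon$ for an integer $R$ of polynomial bit length.

*(b)* We may assume $\|\theta-\tilde\theta\|\le1$, since otherwise $P>1$. Given $h$, the change to layer 2 shifts each of its preactivations by at most $H+1$. Its outgoing weights change by at most one, so they keep their signs.

If $H\le1$, all neurons with $v_j>0$ are inactive, so $F\le0$. If $H>1$, removing their biases $-(M+2)$ can only increase $F$. Hence

$$F\le M^2g(h)+J\big(24MH+(M+2)H\big)\le-M^2H/n+27JMH=0 .$$

It follows that every later hidden neuron has activation zero. If the output bias changes by $\delta\le1$, the output is at most $\delta-1$. Thus

$$P\ge\eta(1-\delta)^2+\delta^2\ge\eta/(1+\eta),$$

and changing only the output bias attains this value.

For the last claim, take $\varepsilon=2^{-J^b}$ with $b$ a fixed integer. The input length is $S\le J^{b+O(1)}$, so $S^c=o(J^b)$ when $b$ is large enough. ∎

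### B.4 Proof of Theorem 4

We use rounding and dynamic programming, as for the knapsack problem [16]. Write $f(\theta)=f_\theta(x)$. The case $f(\tilde\theta)=y$ is trivial. Negating $y$ and the output layer if necessary, assume $f(\tilde\theta)<y$.

An exact update $\theta^*$ has $f(\theta^*)\le y$. Otherwise a point between $\tilde\theta$ and $\theta^*$ would have zero loss and be closer to $\tilde\theta$. By the proof of Lemma 1, row $j$ of $\theta_1^*-\tilde\theta_1$ is $\alpha_jz_0^\top$ for a scalar $\alpha_j$.

The gap $y-f(\tilde\theta)$ has polynomial bit length, and so does a Lipschitz bound for $f$ on the unit ball around $\tilde\theta$. Hence $|\log P^*|$ is polynomially bounded. By trying polynomially many powers of two, we may assume we know $R$ with $R/2<\sqrt{P^*}\le R$.

Let there be $m$ hidden neurons. Put $D=2m+1$ and $\delta=\varepsilon R/(12D)$, and choose a rational $\delta'$ with $\delta/2\le\delta'\|z_0\|\le\delta$. Consider the grid on which each $\alpha_j$ is an integer multiple of $\delta'$, and each change to the output layer is an integer multiple of $\delta$.

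Round the output-layer changes of $\theta^*$ upwards. Then round each $\alpha_j$ up or down according to the sign of its new outgoing weight. Neither operation decreases $f$. We obtain a grid point $\theta'$ with

$$f(\theta')\ge f(\theta^*),\qquad\|\theta'-\theta^*\|\le\varepsilon R/12 .$$

The squared distance from a grid point to $\tilde\theta$ is $\delta'^2\|z_0\|^2I+\delta^2I'$. Here $I$ and $I'$ are the sums of its squared integer coordinates in the two layers. For $\theta'$, both are at most $(48D/\varepsilon)^2$.

The quantities $I$, $I'$ and $f$ are additive over the hidden neurons and the output bias. Dynamic programming therefore finds in polynomial time, for every attainable pair $(I,I')$ in this range, a grid point maximizing $f$. If that point has $f>y$, bisect the segment joining it to $\tilde\theta$ until $\sqrt\eta\,|f-y|\le\varepsilon R/12$. This takes polynomially many steps. Return the best candidate.

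Consider the candidate obtained from the pair belonging to $\theta'$. Both $\sqrt\eta\,|f-y|$ and $\|\theta-\tilde\theta\|$ exceed their values at $\theta^*$ by at most $\varepsilon R/12$. So

$$\sqrt P\le\sqrt{P^*}+\varepsilon R/6\le(1+\varepsilon/3)\sqrt{P^*},$$

which gives $P\le(1+\varepsilon)P^*$. ∎

## C Local updates

In this appendix $\gamma_j\in[0,1]$ is the slope used at neuron $j$ in (3).

### C.1 Proof of Theorem 5(a)

As in B.4, assume $\tilde f:=f_{\tilde\theta}(x)<y$. Put $Z=\|z_0\|^2$ and $\kappa_*=Z^{-1/2}$. Let $q_j$ and $v_j$ be the preactivation and outgoing weight of neuron $j$, and let $c$ be the output bias.

We follow a path of solutions of $\theta=\tilde\theta+\kappa\nabla f_\theta(x)$. This equation reduces to

$$q_j=\tilde q_j+\kappa Z\gamma_jv_j,\qquad v_j=\tilde v_j+\kappa\sigma(q_j),\qquad c=\tilde c+\kappa. \tag{7}$$

Leave the neurons with $\tilde q_j\le0$ unchanged, using $\gamma_j=0$. From now on $j$ ranges over the other neurons. For $0\le\kappa<\kappa_*$, a solution is

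$$q_j=\frac{\sigma(\tilde q_j+\kappa Z\tilde v_j)}{1-\kappa^2Z}.$$

When $q_j=0$ the slope is $\gamma_j=\tilde q_j/(\kappa Z|\tilde v_j|)\le1$.

For $\kappa\le\kappa_*$, the function $(q-\tilde q_j)^2/Z+(v-\tilde v_j)^2-2\kappa vq$ is convex. Any solution of (7) with $q_j\ge0$ satisfies the optimality conditions for its minimum over $q\ge0$ and $v\in\mathbb R$. Comparing with $(\tilde q_j,\tilde v_j)$ gives

$$(q_j-\tilde q_j)^2/Z+(v_j-\tilde v_j)^2\le2\kappa(v_jq_j-\tilde v_j\tilde q_j). \tag{8}$$

If $\tilde q_j+\kappa_*Z\tilde v_j>0$ for some $j$, then $q_j\to\infty$ as $\kappa\uparrow\kappa_*$. By (8), $f\to\infty$.

Otherwise all $q_j$ have finite limits. A limit is nonzero only if $\tilde q_j+\kappa_*Z\tilde v_j=0$, and then every $q_j\ge0$ solves (7) at $\kappa_*$. Continue the path by shrinking these $q_j$ proportionally to zero. Then increase $\kappa$ with all $q_j=0$. Both (7) and (8) remain valid, and $f\to\infty$ through the output bias.

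In either case $\kappa/\eta+f-y$ is continuous along the path, starts negative and tends to infinity. At a zero we have $\kappa=\eta(y-f)$, which gives the equation in (3). Summing (8) and including the output bias gives

$$\|\theta-\tilde\theta\|^2\le2\kappa(f-\tilde f)\le\eta(y-\tilde f)^2-\eta(y-f)^2 .$$

So the zero is a local update.

With $m$ hidden neurons the path has at most $m+3$ pieces. On each piece, clearing denominators gives an equation of degree at most five over $\mathbb Q(\sqrt Z)$, and the parameters are rational functions of its root. Standard root isolation [5] computes them to accuracy $\varepsilon$ in polynomial time. ∎

### C.2 Proof of Theorem 5(b)

The following problem is CLS-complete [12]. Given a rational symmetric matrix $A$, a rational vector $c$ and a tolerance $\epsilon$ in binary, find $\xi\in[0,1]^n$ such that

$$\xi_i>0\Rightarrow(A\xi+c)_i\le2\epsilon,\qquad\xi_i<1\Rightarrow(A\xi+c)_i\ge-2\epsilon. \tag{9}$$

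By scaling and decreasing $\epsilon$, assume that $\epsilon<1/4$ and that the absolute values of all entries of $A$ and $c$ sum to at most $1/4$.

*Construction.* Define

$$b=\frac1{4(1+\eta)},\qquad\lambda_0=\frac b\nu,\qquad\omega=\frac{\lambda_0^2}{1-\lambda_0^2},\qquad\xi^0=\tfrac12(I-A)\mathbf 1-c .$$

Then $\xi^0\in[\frac14,\frac34]^n$. By Lemma 4, choose $B$ with $B^\top B=(I-A)/\omega$. Choose an integer $R$ with $R^2\ge12/(\omega\epsilon)$. The constants $\Gamma$ and $\delta\le1/(2n)$ are fixed below.

- Layer 1 has zero weights and biases $\delta\xi^0$. Call its activations $s$.
- Layer 2 has *free* neurons, which receive $\pm B(s-\frac\delta2\mathbf 1)$ and have outgoing weight $0$.
- Layer 2 also has walls, which receive $R(s_i-\delta)$ and have outgoing weight $\Gamma$.
- The output bias is $b$.

The walls are inactive at $\tilde\theta$, so $P(\tilde\theta)=\eta b^2$.

*The implicit equation.* Let $\theta$ be a local update. Write $h$ for the activations of layer 2, $v$ for its outgoing weights and $W$ for its weight matrix. Put

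$$\lambda=\eta f_\theta(0),\qquad N=1+\|s\|^2,\qquad g_j=\lambda\gamma_jv_j .$$

Then (3) gives

$$v=\tilde v-\lambda h,\qquad\lambda(\nu+\|h\|^2)=b+\tilde v^\top h,\qquad\theta_2=\tilde\theta_2-gz_1^\top .$$

In particular $q_2=\tilde\theta_2z_1-Ng$. The inequality $P(\theta)\le\eta b^2$ implies $|\lambda|\le1/4$ and $\|\theta-\tilde\theta\|\le1/4$. Hence $\|g\|\le1/4$ and $N\le2$. Also $\|h\|\le H$ for a bound $H$ of polynomial bit length that is independent of $\delta$ and $\Gamma$.

Since $\tilde v^\top h\ge0$, we get $\lambda\ge b/(\nu+H^2)$. Take $\Gamma=1+(\nu+H^2)/b$. Each wall then has $\lambda v_j\ge1$, so $\gamma_j\le1/4$ and its preactivation is at most zero. Moreover $g_j\ge0$, with equality if the preactivation is negative. The wall attached to $s_i$ therefore has

$$h_j=0,\qquad g_j=R\,\sigma(s_i-\delta)/N .$$

A free neuron has $g_j=-\lambda^2h_j$. Hence $h_j=\sigma((\tilde\theta_2z_1)_j)/(1-\lambda^2N)$.

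Put $\xi=s/\delta$ and $\omega'=\lambda^2/(1-\lambda^2N)\le1$. Using $W=\tilde W-gs^\top$, we obtain

$$\begin{aligned}\Psi&:=\xi-\xi^0+\delta^{-1}W^\top g\\&=(1-\|g\|^2)\xi-\xi^0-\frac{\omega'}\omega(I-A)\big(\xi-\tfrac12\mathbf 1\big)+\frac{R^2}N\sigma(\xi-\mathbf 1).\end{aligned}$$

The first-layer equation is $q_{1,i}=\delta\xi_i^0-\gamma_i(W^\top g)_i$. If $\xi_i>0$, it says that $\Psi_i=0$. If $\xi_i=0$, it gives $\gamma_i(W^\top g)_i\ge\delta\xi_i^0>0$, so $\Psi_i\ge0$.

*Recovering a solution of (9).* Suppose the largest coordinate $X$ of $\xi$ exceeds one. Its equation gives $R^2(X-1)/2\le3X/\omega$. Thus $X-1\le\epsilon X/2$, and so $X\le1+\epsilon$.

It follows that $\|s\|$, $\|h\|$ and $\|g\|$ are $O(\delta)$, with constants polynomial in $n$ and $R$. Since $\lambda=b/(\nu+\|h\|^2)$, we also have $\omega'/\omega=1+O(\delta^2)$. By the definition of $\xi^0$,

$$\xi-\xi^0-(I-A)\big(\xi-\tfrac12\mathbf 1\big)=A\xi+c .$$

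We can therefore fix $\delta$, of polynomial bit length, so that

$$\Big\|\Psi-(A\xi+c)-\frac{R^2}N\sigma(\xi-\mathbf 1)\Big\|_\infty\le\epsilon .$$

Consequently $\xi_i>0$ implies $(A\xi+c)_i\le\epsilon$, and $\xi_i\le1$ implies $(A\xi+c)_i\ge-\epsilon$.

A point within distance $\delta\epsilon$ of $\theta$ gives an estimate of each $\xi_i$ with error at most $\epsilon$. Round estimates that are at most $\epsilon$ to zero, and estimates that are at least $1-\epsilon$ to one. The resulting $\xi'\in[0,1]^n$ satisfies $\|\xi'-\xi\|_\infty\le2\epsilon$. Moreover $\xi_i'>0$ implies $\xi_i>0$, and $\xi_i'<1$ implies $\xi_i<1$. Since $\|A(\xi'-\xi)\|_\infty\le\epsilon/2$, the point $\xi'$ satisfies (9). ∎
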